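# The Exact Shrinkage Cost of Model Selection with Scale-adaptive Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie (2026) bounds an adversarially perturbed Gaussian likelihood by a scale-adaptive $\ell_1$ penalty and proves model selection consistency under a modified incoherence condition. We determine how much can be gained by changing the penalty. We allow every data-dependent convex penalty that is nonnegative, vanishes at zero and, when the variances are equal, is asymptotically invariant under relabelings and sign changes of the variables. Suppose the estimator must avoid false edges whenever the smallest eigenvalue of the correlation matrix exceeds $\rho$. In the large-sample limit, and in the worst case over dimensions and graphs, the fraction of the true edge weights that it can retain has supremum
$$\min\Big\{1,\frac{\rho}{1-\rho}\Big\}^2\ \text{ for convex penalties},\qquad \Big(\frac{2\rho}{1+\sqrt{\rho^2+(1-\rho)^2}}\Big)^2\ \text{ for norms}.$$
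Simultaneous consistency in selection and estimation is possible in this class for $\rho>1/2$ and impossible for $\rho<1/2$. With norms it is impossible for every $\rho<1$. The lower bounds also hold in high dimensions. The matching penalties give upper bounds on the adversarial loss and need no incoherence. Under covariance control, a minimum signal condition and suitable tuning, they use order $s^2\log d$ samples for $d$ variables and row sparsity $s$. We do not give an efficient algorithm for them.

## 1 Introduction

The precision matrix of a Gaussian vector carries two kinds of information. Its zero pattern is the conditional independence graph, and its nonzero entries measure the strength of the edges. Penalized likelihood aims to recover both by solving one convex problem.

Let $x^1,\dots,x^n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, where $d\ge2$ and $\Sigma\succ0$. Write $\Omega=\Sigma^{-1}$ and $\bar A=\mathbb E_{\mathbb P_n}[xx^\top]$, where $\mathbb P_n$ is the empirical distribution. We study
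$$\widehat C=\arg\min_{C\succ0}\big\{-\log\det C+\mathrm{tr}(\bar AC)+\phi(C)\big\}.\tag{1}$$
Xie (2026) starts from the adversarial loss $\mathbb E_{\mathbb P_n}[\max_{\|\Delta\|_\infty\le\delta}(x+\Delta)^\top C(x+\Delta)]$ and replaces it by a convex upper bound. This gives (1) with
$$\phi(C)=\sum_{i,j}\big(\delta\hat\omega_i+\delta\hat\omega_j+\delta^2\big)|C_{ij}|,\qquad \hat\omega_i=\mathbb E_{\mathbb P_n}|x_i|.\tag{2}$$
Theorem 3.4 of that paper treats the version with an unpenalized diagonal. It shows that the estimator has no false edges and has entrywise error $O(\sqrt{\log d/n})$, under an incoherence condition adapted to the marginal scales. There are many other convex upper bounds, so it is natural to ask how far a better one could weaken this condition.

We answer in terms of a lower bound $\rho$ on the eigenvalues of the correlation matrix. Define
$$a_{\rm cvx}(\rho)=\min\Big\{1,\frac{\rho}{1-\rho}\Big\}^2,\qquad a_{\rm norm}(\rho)=\Big(\frac{2\rho}{1+\sqrt{\rho^2+(1-\rho)^2}}\Big)^2.\tag{3}$$
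The penalties we consider are convex and nonnegative, vanish at zero, and treat variables of equal scale alike in the limit. Section 2.1 makes this precise.

When $\phi$ is a norm or seminorm, as in (2), avoiding false edges forces the true edges to be shrunk by the factor $a_{\rm norm}(\rho)$ in the worst case. This factor is below one for every $\rho<1$, and the bias persists however large the sample is.

When $\phi$ is a general convex penalty, the factor is $a_{\rm cvx}(\rho)$. It reaches one at $\rho=1/2$. Above this threshold, the incoherence condition can be dropped without losing either kind of consistency.

Both factors are exact. We construct upper bounds on the adversarial loss whose minimizers approach them. Theorem 4.1 and Table 1 collect the results.

### 1.1 Related Work

***Adversarial Training***:

Training against input perturbations was developed by Goodfellow et al. (2015) and applied to precision matrices by Xie (2026). Banerjee et al. (2008) interpreted the $\ell_1$ penalty as a worst-case perturbation of the sample covariance, and Bertsimas et al. (2020) did the same for general norms. In that language, $a_{\rm norm}$ is the limit for centrally symmetric perturbation sets. Our construction approaches $a_{\rm cvx}$ with sets that contain the origin but need not be centrally symmetric.

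***Precision Matrix Estimation***:

Ravikumar et al. (2011) proved selection consistency of the graphical lasso under incoherence. Meinshausen (2008) and Heinävaara et al. (2016) gave models on which it fails. Lee et al. (2015) and Vaiter et al. (2018) derived sufficient and nearly necessary conditions for a given structured penalty. The closest recent works are Graczyk et al. (2025), on polyhedral gauges, and Bogdan et al. (2025), on a nonconvex partial correlation penalty. Both weaken the incoherence condition but still require one. All of these papers analyze a given penalty, whereas we optimize over penalties. Celentano and Montanari (2022) proved barriers for all symmetric convex penalties in a different problem, namely estimation error in linear regression.

Incoherence can be avoided outside our class, through edge-specific pilot weights (Fan et al., 2009) or nonconvex penalties (Loh and Wainwright, 2017). From the latter work and Zhang (2010) we borrow the idea of using curvature to pay for a kink that affects only small entries. We also use the fixed-point argument of Ravikumar et al. (2011). The minimizers we construct are linear shrinkage estimators, analogous to those of Ledoit and Wolf (2004) for covariance matrices.

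### 1.2 Notations and Definitions

We write $\langle X,Y\rangle=\mathrm{tr}(XY)$ and $\tau(X)=\mathrm{tr}(X)/d$. The spectral norm, Frobenius norm, largest absolute entry and largest absolute row sum are $\|X\|$, $\|X\|_F$, $\|X\|_{\max}$ and $\|X\|_\infty$. The correlation matrix of $\Sigma$ is $R_*$, and $\widehat D=\mathrm{diag}(\bar A)^{1/2}$. The support of $\Omega$ is $S$, its off-diagonal part is $E$, and $s$ is the largest number of nonzero entries in a row. An estimate has no false edges if $\widehat C_{S^c}=0$.

### 1.3 Organization of this Paper

Section 2 gives the lower bounds and Section 3 the matching construction. Section 4 combines them, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Lower Bounds for Scale-adaptive Penalties

This section shows that one family of bounded-degree graphs obstructs all the penalties under consideration.

### 2.1 The Class of Penalties

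A *penalty* is a convex function $\phi$ from the positive semidefinite cone to $[0,\infty]$ with $\phi(0)=0$. A minimizer in (1) is understood to have finite objective. A *norm penalty* is the restriction of a seminorm on the symmetric matrices.

The *asymmetry* $\xi(\phi)$ is the infimum of all $\xi\ge0$ such that
$$\phi(\Pi C\Pi^\top)\le(1+\xi)\phi(C)\quad\text{for all }C\succ0\text{ and all signed permutation matrices }\Pi.$$

A *procedure* chooses a penalty from the data, in any way, and solves (1). It is *scale-adaptive* if $\xi(\phi)\to0$ in probability as $n\to\infty$, for every fixed $\Sigma$ with equal diagonal entries.

The penalty (2), with or without its diagonal, has $\xi\le\max_i\hat\omega_i/\min_i\hat\omega_i-1$. For equal variances this is $O_p(\sqrt{\log d/n})$, however $\delta$ is chosen. The graphical lasso, elastic net and sorted $\ell_1$ penalties have $\xi=0$.

### 2.2 Unavoidable Shrinkage

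Fix an integer $k\ge1$ and $r\in(0,1)$, and let $d$ be a multiple of $2k+2$. Split the variables into blocks, each made of $k+1$ pairs. Join two variables when they lie in the same block but in different pairs. This graph has degree $2k$. For $k=1$ it is a union of four-cycles.

Let $T$ be the adjacency matrix divided by $2k$. The model $\Sigma_{k,r}$ has precision matrix $c_*(I-\theta_*T)$, where $c_*$ and $\theta_*$ are chosen so that all variances are one and adjacent variables have correlation $r$. Lemma A.1 shows that it exists and that
$$\lambda_{\min}(\Sigma_{k,r})\ge1-r-\frac1{2k}.\tag{4}$$

**Theorem 2.1 (Unavoidable Shrinkage).** *Let $\Sigma=\Sigma_{k,r}$, and consider either of the following cases.*

*(a) All penalties are allowed, $r>1/2$, $k\ge1$, and $a=((1-r)/r)^2$.*

*(b) Only norm penalties are allowed, $r\in(0,1)$, $a>a_{\rm norm}(1-r)$, and $k\ge k_0(r,a)$.*

*For every $\eta>0$ there is $N=N(k,r,a,\eta)$ such that, if $d\ge N$ and $n\ge N\log d$, the following holds on an event of probability at least $1-\eta$. For every allowed penalty with $\xi(\phi)\le1/N$, any minimizer $\widehat C$ of (1) either has a false edge or satisfies*
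$$\frac1{|E|}\sum_{(i,j)\in E}\frac{\widehat C_{ij}}{\Omega_{ij}}<a.$$

The event does not depend on the penalty. The theorem therefore covers whole regularization paths, and even penalties chosen with knowledge of $\Sigma$. For example, take four-cycles with $r=2/3$. Every estimate covered by the theorem either has a false edge or loses, on average, more than three quarters of the edge weight.

## 3 Surrogates that Attain the Bounds

This section constructs penalties that shrink a sparse precision matrix along a straight line toward a diagonal matrix. Such shrinkage preserves the zero pattern.

### 3.1 Construction

Fix $\rho,a\in(0,1)$ and put $\epsilon=1-a$. We need numbers $b_0>0$ and $\mu\in(0,a]$ such that every $b$ with $|b-b_0|\le\mu\epsilon$ satisfies
$$b>0,\qquad(a+b\rho)^2\ge a(1+\mu\epsilon),\qquad1-a-b\ge\mu\epsilon.\tag{5}$$
To obtain a norm, we also require
$$a/\rho+b-e^{-2\mu}+\mu\epsilon\le1-a-b.\tag{6}$$

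**Proposition 3.1 (Feasible Parameters).** *Condition (5) can be met if $a<a_{\rm cvx}(\rho)$. Conditions (5) and (6) can be met together if $a<a_{\rm norm}(\rho)$. If $\rho>1/2$ and $a\ge1/2$, then (5) holds with $\mu=(2\rho-1)/7$ and $b_0=(1-2\mu)\epsilon$.*

For $R\succ0$, define
$$\ell(R)=-\tau(\log R),\qquad J(R,b)=\tau\big(\log(aR^{-1}+bI)\big)-a\,\ell(R).$$
Fix a signal level $\beta\in(0,1]$ and two real tuning parameters $\ell_0$ and $h$. Call a pair $(R,b)$ *admissible* if:

- $\tau(R)=1$ and $R\succeq\rho I$;
- every nonzero off-diagonal entry of $R^{-1}$ has absolute value at least $\beta$;
- $|b-b_0|\le\mu\epsilon$, $|\ell(R)-\ell_0|\le\mu$ and $J(R,b)=h$.

Put $P_{R,b}=(aR^{-1}+bI)^{-1}-R$ and $\lambda=\mu\epsilon\rho^2a^2\beta/4$. Our penalty is $\phi(C)=\psi(\widehat DC\widehat D)$, where
$$\psi(X)=\max\Big\{\mu\epsilon\rho d\,\|X\|,\ \sup_{(R,b)\text{ admissible}}\Big[\langle P_{R,b},X\rangle+\lambda\sum_{(i,j):\,[R^{-1}]_{ij}=0}|X_{ij}|\Big]\Big\}.\tag{7}$$
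This is the support function of a compact set containing the origin, so (1) is a worst-case likelihood over perturbations of the sample correlation matrix.

In the *norm version* we assume (6) and replace $\langle P_{R,b},X\rangle$ by its absolute value. Then $\phi$ is a norm.

### 3.2 Adversarial Robustness

The guarantee in Proposition 3.1 of Xie (2026) carries over.

**Proposition 3.2 (Adversarial Robustness).** *For either version, every $C\succ0$, every $p\in[1,\infty]$ and every $\delta\le\frac13\mu\epsilon\rho\min_i\widehat D_{ii}$,*
$$\mathbb E_{\mathbb P_n}\Big[\max_{\|\Delta\|_p\le\delta}(x+\Delta)^\top C(x+\Delta)\Big]\le\mathrm{tr}(\bar AC)+\phi(C).$$

### 3.3 High-dimensional Model Selection

We impose the covariance control of Xie (2026) on the correlation scale, together with a minimum signal condition.

**Assumption 3.3 (Covariance Control and Minimum Signal).** *With $\Gamma=R_*\otimes R_*$,*
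$$\lambda_{\min}(R_*)\ge\rho_*>\rho,\qquad\|R_*\|_\infty\le\kappa,\qquad\|(\Gamma_{SS})^{-1}\|_\infty\le\kappa,\qquad\min_{(i,j)\in E}|[R_*^{-1}]_{ij}|\ge2\beta.$$

Let $\widehat\Omega$ be the oracle estimator, that is, the maximum likelihood estimator with support contained in $S$.

**Theorem 3.4 (Model Selection with Prescribed Shrinkage).** *Suppose (5) and Assumption 3.3 hold, and fix $\gamma>2$. There is $K=K(\rho,\rho_*,\kappa,\mu)$ such that, if*
$$n\ge K\gamma\max\{s^2,(\epsilon\beta)^{-2}\}\log d,$$
*the following holds with probability at least $1-2d^{2-\gamma}$. For all tuning parameters with*
$$|\ell_0-\ell(R_*)|\le\mu/2,\qquad|h-J(R_*,b_0)|\le\mu\epsilon\rho/2,\tag{8}$$
*the minimizer of (1) is $\widehat C=a\widehat\Omega+b\widehat D^{-2}$ for some $b\in(0,\epsilon)$, and*
$$\widehat C_{S^c}=0,\qquad\max_{(i,j)\in E}\Big|\frac{\widehat C_{ij}}{\Omega_{ij}}-a\Big|\le\frac K\beta\sqrt{\frac{\gamma\log d}n}.$$
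*Under (6), the same holds for the norm version.*

The constant involves neither an incoherence parameter nor the ratio of the marginal scales. The conclusion is uniform over (8), so the tuning may use the data. By inequality (19) below, it suffices to plug in any estimate of $R_*$ whose spectral error is below a small constant.

Above the threshold $1/2$, the shrinkage can be sent to zero.

**Corollary 3.5 (Convergence Rate).** *Let $\rho>1/2$ and $\gamma>2$, and take $\mu$ and $b_0$ as in the last part of Proposition 3.1. Suppose Assumption 3.3 and (8) hold, $n\ge K\gamma s^2\log d$, and $\epsilon=\beta^{-1}\sqrt{K\gamma\log d/n}\le1/2$. Then, with probability at least $1-2d^{2-\gamma}$,*
$$|\widehat C_{ij}-\Omega_{ij}|\le\frac{K'}\beta\sqrt{\frac{\gamma\log d}n}\;|\Omega_{ij}|\quad\text{for all }i,j,$$
*where $K'$ depends only on $\rho,\rho_*,\kappa$.*

For fixed $\beta$ and bounded scales, this has the order of the error bound in Xie (2026). For small $\beta$ it matches that bound on the weakest edges and is larger on strong ones. Unlike that result, ours uses the minimum signal condition to exclude false edges.

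## 4 The Exact Shrinkage Factors

We now combine the two directions. Let $\mathcal M_\rho$ be the set of covariance matrices, of all dimensions, with $\lambda_{\min}(R_*)>\rho$. A procedure *retains* $a\in(0,1)$ on $\mathcal M_\rho$ if, for every fixed $\Sigma\in\mathcal M_\rho$,
$$\mathbb P\big(\widehat C_{S^c}=0\text{ and }\widehat C_{ij}/\Omega_{ij}\ge a\text{ for all }(i,j)\in E\big)\to1\quad\text{as }n\to\infty.$$
It is *jointly consistent* on $\mathcal M_\rho$ if, for every such $\Sigma$, $\mathbb P(\widehat C_{S^c}=0)\to1$ and $\widehat C\to\Omega$ in probability.

**Theorem 4.1 (Exact Shrinkage Factors).** *Let $\rho\in(0,1)$.*

*(a) The supremum of the values retained on $\mathcal M_\rho$ by scale-adaptive procedures is $a_{\rm cvx}(\rho)$. For scale-adaptive procedures with norm penalties, it is $a_{\rm norm}(\rho)$.*

*(b) A jointly consistent scale-adaptive procedure exists if $\rho>1/2$, and none exists if $\rho<1/2$. With norm penalties, none exists for any $\rho<1$.*

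| $\rho$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Convex penalties | 0.012 | 0.111 | 1 | 1 | 1 |
| Norm penalties | 0.011 | 0.078 | 0.343 | 0.702 | 0.892 |

Table 1: The factors in (3), rounded to three decimals.

Thus no other scale-adaptive norm can replace the incoherence condition for (2) by a lower bound $\rho<1$ on the eigenvalues. Dropping central symmetry makes this possible for $\rho>1/2$. Dropping homogeneity as well gives no further gain, since (7) is positively homogeneous.

## 5 Discussion

The lower bounds concern the minimizer of (1). They do not apply to thresholded or refitted estimates, or to penalties that are not minimized at zero. Nor do they apply to penalties that distinguish variables through their joint distribution, as adaptive lasso weights and the exact adversarial loss can. Some restriction of this last kind is necessary, because an arbitrary data-dependent penalty could encode an estimated graph.

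The penalty (7) is convex, but we have not shown that it can be evaluated in polynomial time. Whether an efficiently computable penalty attains (3) remains open.

## Appendix A: Proof of Theorem 2.1

Constants in this appendix may depend on $k,r,a$. For $\theta\in[0,1)$, put $M_\theta=I-\theta T$ and
$$u(\theta)=\frac{\theta}{2(1-\theta)(k+\theta)},\qquad H(\theta)=\frac{\theta(1-\theta r)}{k+\theta},\qquad G(\theta)=(1-\theta r)u(\theta)=\frac{H(\theta)}{2(1-\theta)}.$$
The eigenvalues of $T$ are $1$, $0$ and $-1/k$. Hence $(1-\theta)I\preceq M_\theta\preceq2I$.

The function $G$ is half the product of the increasing functions $\theta/(k+\theta)$ and $(1-\theta r)/(1-\theta)$, so it increases from $0$ to $\infty$. Define $\theta_*$ by $G(\theta_*)=r$, and set
$$c_*=\frac1{1-\theta_*r},\qquad\sigma=1-\theta_*,\qquad H_*=H(\theta_*)=2r\sigma,\qquad\theta_1=\frac{1-r-r\sigma}r.$$

**Lemma A.1 (The Model).** *The matrix $M_\theta^{-1}$ has entries $1+\theta u(\theta)$ on the diagonal, $u(\theta)$ on edges, and $\theta u(\theta)$ between the two members of a pair. The corresponding entries of $\Sigma_{k,r}=(c_*M_{\theta_*})^{-1}$ are $1$, $r$ and $\theta_*r$. Moreover,*
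$$H_*-H(\theta)=\frac{r(\theta_*-\theta)(\theta_1-\theta)}{k+\theta},\qquad\theta_1\theta_*=\frac{kH_*}r=2k\sigma.\tag{9}$$
*Inequality (4) holds. As $k\to\infty$, we have $\theta_*\to1$ and $\theta_1\to(1-r)/r$.*

*Proof.* Multiply the proposed inverse by $M_\theta$. The diagonal entries of the product are one, and the within-pair entries are zero. The edge entries are $u-\frac\theta{2k}(1+2\theta u+(2k-2)u)=0$. The entries of $\Sigma_{k,r}$ follow from $G(\theta_*)=r$.

The quadratic
$$(k+\theta)(H_*-H(\theta))=r\theta^2-(1-H_*)\theta+kH_*$$
vanishes at $\theta_*$. The sum of its roots identifies the other root as $\theta_1$, and their product completes (9).

Finally,
$$\lambda_{\min}(\Sigma_{k,r})=\frac{k(1-\theta_*r)}{k+\theta_*}=\frac{kH_*}{\theta_*}=1-r-r\sigma,$$
and $r\sigma=H_*/2\le1/(2k)$. This gives (4) and the limits. ∎

Let $W$ be the block-diagonal part of $\bar A-\Sigma$. Let $\bar T$ have entries $1/(2k+1)$ between distinct variables of the same block, and zero elsewhere. Put
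$$e_W=|\tau(W)|+|\tau(WT)|+|\tau(W\bar T)|+\tau(W^2).$$

**Lemma A.2 (Sampling Noise).** *Suppose $d\to\infty$ and $n/\log d\to\infty$. Then $\|W\|\to0$ and $\sqrt n\,e_W\to0$ in probability. There is also a constant $\zeta>0$ such that, with probability tending to one, some signed permutation $T'=\Pi T\Pi^\top$ satisfies*
$$T'\text{ vanishes on the diagonal blocks},\qquad\tau(\bar AT')\ge\zeta/\sqrt n.\tag{10}$$

*Proof.* Let $q=2k+2$. Bernstein's inequality gives $\|W\|\le q\|W\|_{\max}=O_p(\sqrt{\log d/n})$. The blocks are independent, so the three linear statistics in $e_W$ have mean zero and variance $O(1/(nd))$. Also $\mathbb E\,\tau(W^2)=O(1/n)$.

Label the variables $(i,j)$, where $i\in\mathbb Z/(d/q)\mathbb Z$ is the block and $1\le j\le q$. Apply the permutation $(i,j)\mapsto(i+j,j)$. For $d\ge q^2$, the image of each block consists of variables from $q$ different blocks. These are independent standard normal variables.

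Write the contribution of the $i$th image to $\mathrm{tr}(\bar AT')$ as $L_i+L_i'$, where $L_i$ comes from the edges at its first variable. Changing the sign of that variable when necessary turns the contribution into $|L_i|+L_i'$.

The variable $L_i$ is distributed as $\sqrt{2/k}\,\chi_n/n$ times an independent standard normal. Thus $\mathbb E|L_i|$ is at least a constant times $n^{-1/2}$, while $\mathbb EL_i'=0$. Each contribution has variance $O(1/n)$ and is independent of all but at most $2q-2$ others. Chebyshev's inequality gives (10). ∎

We now prove Theorem 2.1.

*Proof.* By Lemma A.2, it suffices to prove the conclusion for all data satisfying (10) for which $\|W\|$, $\sqrt n\,e_W$ and $\xi$ are sufficiently small. Suppose this fails. Then there is a sequence of data sets and penalties satisfying (10), with
$$\|W\|\to0,\qquad e_W=o(n^{-1/2}),\qquad\xi\to0,$$
whose minimizers have no false edges and have mean edge ratio at least $a$.

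**Step 1: consequences of optimality.**

Put $P=\widehat C^{-1}-\bar A$ and $\nu=\tau(P\widehat C)=1-\tau(\bar A\widehat C)$. Optimality and convexity give
$$\langle P,B-\widehat C\rangle\le\phi(B)-\phi(\widehat C)\quad\text{for all }B\succeq0.$$
Taking $B=0$ yields $0\le\phi(\widehat C)\le d\nu$. If $B$ is a convex combination of signed permutations of $\widehat C$, then $\phi(B)\le(1+\xi)\phi(\widehat C)$. Therefore
$$\tau(PB)\le(1+\xi)\nu.\tag{11}$$
For a norm penalty, the subgradient inequality holds for all symmetric matrices and $\phi(-B)=\phi(B)$. In that case (11) also holds with $-B$ in place of $B$.

**Step 2: averaging.**

The automorphism group of the graph is transitive on vertices and on edges. Averaging $\widehat C$ over it gives a positive definite matrix $\widetilde C=c(I-\theta T)$, with $c=\tau(\widehat C)$. The mean edge ratio is
$$\frac{c\theta}{c_*\theta_*}\ge a,\tag{12}$$
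so $0<\theta<1$. Since $\widehat C$ is block diagonal, $1\ge\tau(\bar A\widehat C)\ge c(\lambda_{\min}(\Sigma)-\|W\|)$. Hence $c$ is bounded above. By (12), both $c$ and $\theta$ are bounded away from zero.

Put $Z=\widehat C-\widetilde C$, $Y=Z\widehat C^{-1}Z\succeq0$ and $g=\tau(Y)$. We have
$$\widehat C^{-1}=\widetilde C^{-1}-\widetilde C^{-1}Z\widetilde C^{-1}+\widetilde C^{-1}Y\widetilde C^{-1}.$$
The matrix $Z$ is orthogonal to every matrix invariant under the automorphism group. For invariant $B$, it follows that
$$\tau(\widehat C^{-1}B)=\tau(\widetilde C^{-1}B)+\tau(\widetilde C^{-1}B\widetilde C^{-1}Y).\tag{13}$$

Let $\nu_0=1-\tau(\Sigma\widehat C)=1-c(1-\theta r)$. Then $\nu_0-\nu=\tau(W\widetilde C)+\tau(WZ)$, and the first term is $O(e_W)$. To bound the second, put $y=\tau(W\widehat CW)$. The Cauchy–Schwarz inequality gives
$$|\tau(WZ)|\le\sqrt{gy},\qquad y=\tau(W^2\widetilde C)+\tau(W^2Z)\le2c\,e_W+\|W\|\sqrt{gy}.$$
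Thus $y\le4c\,e_W+\|W\|^2g$, and $|\tau(WZ)|\le2\sqrt{c\,e_Wg}+\|W\|g$. We conclude that
$$\nu_0=\nu+o(g+n^{-1/2}).$$

Substituting $c=(1-\nu_0)/(1-\theta r)$ also gives the identity
$$1+\theta u(\theta)-c=\frac{\theta(G(\theta)-r)+\nu_0}{1-\theta r}.\tag{14}$$

**Step 3: noise forces some shrinkage.**

Apply (11) to $B=c(I-\theta T')$, which is a signed permutation of $\widetilde C$. Since $\widehat C^{-1}$ is block diagonal, (13) gives
$$\tau(\widehat C^{-1}B)=c\,\tau(\widehat C^{-1})\ge1+\theta u(\theta)+\frac g{4c}.$$
By (10), $\tau(\bar AB)\le c+c\,\tau(W)-c\theta\zeta n^{-1/2}$. Using (14), we obtain
$$\frac{\theta\,(G(\theta)-r+r\nu)}{1-\theta r}+\frac g{4c}+\frac{c\theta\zeta}{\sqrt n}\le o(\nu+g+n^{-1/2}).$$
So eventually $r-G(\theta)$ is at least a positive constant times $\nu+g+n^{-1/2}$. The function $G$ is increasing, and it is Lipschitz on $[0,\theta_*]$. Hence
$$t:=\theta_*-\theta>0,\qquad\nu+g+n^{-1/2}=O(t).$$
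In particular, $e_W$, $\xi\nu$ and $\nu-\nu_0$ are all $o(t)$.

**Step 4: the shrinkage cannot be small.**

Apply (11) to $B=c(I-\theta\bar T)$, the average of $\widetilde C$ over all permutations within blocks.

On vectors that are constant on blocks, $\widetilde C^{-1}B\widetilde C^{-1}$ acts as $1/(c(1-\theta))$. On their orthogonal complement, $B$ acts as a scalar at least $c$, and $\widetilde C\preceq2cI$. Therefore $\widetilde C^{-1}B\widetilde C^{-1}\succeq I/(4c)$.

We have $B=\widetilde C+c\theta(T-\bar T)$. For invariant $X$, the value of $\tau(X(T-\bar T))$ is the edge entry minus the within-pair entry, divided by $2k+1$. Lemma A.1 then gives
$$\tau\big((\widetilde C^{-1}-\Sigma)B\big)=\nu_0+\frac{\theta\,[H(\theta)-H_*+\nu_0H_*]}{2(2k+1)(1-\theta r)}.$$
Combining this with (9), (11) and (13),
$$H_*\nu+\frac{(2k+1)(1-\theta r)}{2c\theta}\,g\le t\,\frac{r(\theta_1-\theta)}{k+\theta}+o(t).$$

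Pass to a subsequence along which $c$, $\theta$, $\nu/t$ and $g/t$ converge. Denote the limits by $c,\theta,\bar\nu,\bar g$. They satisfy (12) and
$$H_*\bar\nu+\frac{(2k+1)(1-\theta r)}{2c\theta}\,\bar g\le\frac{r(\theta_1-\theta)}{k+\theta},\qquad c=\frac{1-(\theta_*-\theta)\bar\nu}{1-\theta r}.\tag{15}$$
Since $\bar\nu,\bar g\ge0$, we have $\theta\le\min\{\theta_1,\theta_*\}$ and $c\le1/(1-\theta r)$. If $r>1/2$, then
$$\frac{c\theta}{c_*\theta_*}\le\frac{\theta_1(1-\theta_*r)}{\theta_*(1-\theta_1r)}=\frac{(1-r)^2-r^2\sigma^2}{r^2-r^2\sigma^2}<\frac{(1-r)^2}{r^2}.$$
This contradicts (12) in case (a).

**Step 5: norm penalties.**

Return to the subsequence. The average of $\widehat C$ over all signed permutations is $cI$, so (11) applies to $-cI$. By (13),
$$c\,\tau(\widehat C^{-1})\le1+\theta u(\theta)+\frac g{c(1-\theta)^2}.$$
Together with (14), this gives
$$\theta(r-G(\theta))\le(2-\theta r)\nu+\frac{(1-\theta r)g}{c(1-\theta)^2}+o(t).$$
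By (9) and Step 4,
$$(1-\theta)(r-G(\theta))=rt+\tfrac12(H_*-H(\theta))\ge rt-o(t).$$
Multiplying the previous inequality by $(1-\theta)/t$ and taking limits, we find
$$\theta r\le(1-\theta)(2-\theta r)\bar\nu+\frac{(1-\theta r)\bar g}{c(1-\theta)}.$$
From (15), (9) and $\theta\le\theta_*$,
$$\frac{(1-\theta r)\bar g}c\le\frac{\theta_*\theta_1}{k^2}=\frac{2\sigma}k\le\frac{2(1-\theta)}k.$$
Using (15) once more to bound $\bar\nu$, we arrive at
$$\theta r-\frac2k\le(1-\theta)(2-\theta r)\bar\nu,\qquad0\le\bar\nu\le\frac{\theta_1-\theta}{\theta_1\theta_*}.\tag{16}$$

Suppose case (b) fails for infinitely many $k$. Let $k\to\infty$ along a subsequence on which $\theta$ and $\bar\nu$ converge. In the limit, put $\rho=1-r$ and $v=(1-\theta)\bar\nu$. Then (12), (15) and (16) give
$$\frac{\theta r}{2-\theta r}\le v\le(1-\theta)\Big(1-\frac{\theta r}\rho\Big),\qquad a\le\frac{\rho\theta(1-v)}{1-\theta r}\le\frac{2\rho\theta}{2-\theta r}.$$
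The first pair of inequalities and the identity
$$(1-\theta)(\rho-\theta r)(2-\theta r)-\theta r\rho=(1-\theta r)\big[2\rho-\theta(2-\theta r)\big]$$
imply $\theta(2-\theta r)\le2\rho$. The left side increases on $[0,1]$ and equals $2\rho$ at $z=\sqrt{a_{\rm norm}(\rho)}$. Hence $\theta\le z$, and
$$a\le\frac{2\rho z}{2-zr}=z^2=a_{\rm norm}(1-r).$$
This contradicts the choice of $a$. ∎

## Appendix B: Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Put $z=\sqrt a$ and $b_1=(z-z^2)/\rho$, so that $(a+b_1\rho)^2=a$.

The inequality $a+b_1<1$ is equivalent to $z<\rho/(1-\rho)$. The inequality $a/\rho+b_1-1<1-a-b_1$ is equivalent to $2z-(1-\rho)z^2<2\rho$, that is, to $a<a_{\rm norm}(\rho)$. Also $a_{\rm norm}\le a_{\rm cvx}$, because $1+\sqrt{\rho^2+(1-\rho)^2}>2\max\{\rho,1-\rho\}$. For the first two claims, choose $b_0$ slightly above $b_1$ and then choose $\mu$ small.

For the last claim, $b/\epsilon\in[1-3\mu,1-\mu]$. Hence $b>0$, $1-a-b\ge\mu\epsilon$, and
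$$(a+b\rho)^2\ge1-2(\epsilon-b\rho)\ge a+(2\rho-1-6\mu)\epsilon\ge a(1+\mu\epsilon).\qquad∎$$

*Proof of Proposition 3.2.* Put $X=\widehat DC\widehat D$ and $\delta_0=\mu\epsilon\rho/3\le1$. We have $\|\widehat D^{-1}\Delta\|_2\le\delta_0\sqrt d$ and $\mathbb E_{\mathbb P_n}\|\widehat D^{-1}x\|_2^2=d$. The perturbation therefore increases the average quadratic loss by at most
$$(2\delta_0+\delta_0^2)\,d\|X\|\le\mu\epsilon\rho d\|X\|\le\psi(X).\qquad∎$$

## Appendix C: Proofs of Theorem 3.4 and Corollary 3.5

We first prove three lemmas. For an admissible pair, write $C=aR^{-1}+bI$ and $P=P_{R,b}$. By (5),
$$\tau(PC)=1-a-b,\qquad\|C\|\le a/\rho+b\le1/\rho,\qquad a\epsilon/2\le\sqrt a-a\le b<\epsilon.\tag{17}$$
Set $m=\mu\epsilon\rho^2a/4$, so that $\lambda=ma\beta$.

**Lemma C.1 (Comparison of Admissible Pairs).** *Let $(R,b)$ and $(R',b')$ be admissible, with matrices $C,P$ and $C',P'$. Put $t=b'/b$. Then*
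$$\langle P',C\rangle\le d(1-a-b)-m\,\|C-C'/t\|_F^2.$$

*Proof.* Let $f(x)=\log x-a\log(x-b')$, so that $f'(C')=P'$. Put $b_-=\min\{b,b'\}$. The spectra of $C'$ and $tC$ lie in the interval $(b',\,b'(1+a/(b_-\rho))]$. On this interval, $x\le\max\{1,t\}/\rho$ and
$$x^2f''(x)=\frac{ax^2}{(x-b')^2}-1\ge\frac{(a+b_-\rho)^2}a-1\ge\mu\epsilon.$$

Apply the scalar Taylor inequality to each pair of eigenvalues of $tC$ and $C'$. Sum with weights equal to the squared inner products of the eigenvectors. This gives Klein's inequality in the form
$$\tau\big(P'(tC-C')\big)\le\tau(f(tC))-\tau(f(C'))-\frac{\mu\epsilon\rho^2}{2\max\{1,t\}^2}\,\tau\big((tC-C')^2\big).$$

Since $tC-b'I=taR^{-1}$ and both pairs have $J=h$,
$$\tau(f(tC))=(1-a)\log t+h-a\log a,\qquad\tau(f(C'))=h-a\log a.$$
Also $\tau(P'C')=1-a-tb$ and $1+\log t\le t$. Dividing by $t$ yields
$$\tau(P'C)\le1-a-b-\tfrac12\mu\epsilon\rho^2\min\{t,1/t\}\,\tau\big((C-C'/t)^2\big).$$
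By (17), $\min\{t,1/t\}\ge a/2$. ∎

**Lemma C.2 (Exact Minimizer).** *Let $(R,b)$ be admissible. Let $V$ be symmetric and supported on the zeros of $R^{-1}$, with $\|V\|_{\max}\le\lambda$. For either version of $\psi$, the unique minimizer of $-\log\det X+\langle R+V,X\rangle+\psi(X)$ over $X\succ0$ is $C=aR^{-1}+bI$.*

*Proof.* We first show that $\psi(C)\le d(1-a-b)$. The first term in (7) obeys this bound by (5) and (17).

Take an admissible pair $(R',b')$. The zeros of $(R')^{-1}$ are those of $C'$, and each nonzero off-diagonal entry of $C$ has absolute value at least $a\beta$. Hence
$$\lambda\sum_{C'_{ij}=0}|C_{ij}|\le m\sum_{C'_{ij}=0}C_{ij}^2\le\min\big\{m\|C-C'/t\|_F^2,\ \mu\epsilon d\big\}.\tag{18}$$
Lemma C.1 now bounds the corresponding term of (7) by $d(1-a-b)$.

For the norm version, we must also consider $-P'$. The arithmetic-geometric mean inequality gives
$$\tau\big((C')^{-1}C\big)\ge\Big(\frac{\det C}{\det C'}\Big)^{1/d}=e^{a(\ell(R)-\ell(R'))}\ge e^{-2\mu}.$$
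Since $\tau(R'C)\le\|C\|$, it follows that $-\tau(P'C)\le a/\rho+b-e^{-2\mu}$. The required bound follows from (6) and (18).

By (7), $\psi(X)\ge\langle P-V,X\rangle$ for all $X$. At $X=C$ the right side is $d(1-a-b)$, so equality holds there. Thus $C^{-1}-(R+V)=P-V$ is a subgradient of $\psi$ at $C$, which is the optimality condition. Uniqueness follows from strict convexity. ∎

**Lemma C.3 (Oracle Estimator).** *Suppose $\Sigma=R_*$ satisfies Assumption 3.3, $\|\bar A-\Sigma\|_{\max}\le w$, and $8s\kappa^5w\le1$. Then $\widehat\Omega$ exists, $\widehat\Omega^{-1}$ agrees with $\bar A$ on $S$, and*
$$\|\widehat\Omega-\Omega\|_{\max}\le2\kappa w,\qquad\|\bar A-\widehat\Omega^{-1}\|_{\max}\le4\kappa^3w.$$

*Proof.* We follow the fixed-point argument of Ravikumar et al. (2011). Let $\Delta$ be symmetric and supported on $S$, with $\|\Delta\|_{\max}\le2\kappa w$. Since $\kappa\ge1$, we have $\|\Sigma\Delta\|_\infty\le2s\kappa^2w\le1/2$. Thus $\Omega+\Delta\succ0$ and
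$$(\Omega+\Delta)^{-1}=\Sigma-\Sigma\Delta\Sigma+Q(\Delta),\qquad Q(\Delta)=\sum_{j\ge2}(-\Sigma\Delta)^j\Sigma.$$
Here $\|\Sigma\Delta\Sigma\|_{\max}\le2\kappa^3w$ and
$$\|Q(\Delta)\|_{\max}\le2\|\Sigma\Delta\|_\infty\|\Sigma\Delta\Sigma\|_{\max}\le8s\kappa^5w^2\le w.$$

The continuous map $\Delta_S\mapsto(\Gamma_{SS})^{-1}(Q(\Delta)-\bar A+\Sigma)_S$ preserves symmetry and sends this set of matrices into itself. By Brouwer's theorem, it has a fixed point. At that point $(\Omega+\Delta)^{-1}$ agrees with $\bar A$ on $S$. This is the restricted likelihood equation, so $\widehat\Omega=\Omega+\Delta$. Both bounds follow. ∎

*Proof of Theorem 3.4.* Both $\widehat C$ and $\widehat\Omega$ are equivariant under rescaling of the variables, so assume $\Sigma=R_*$. Bernstein's inequality and a union bound give
$$\|\bar A-\Sigma\|_{\max}\le w:=K_0\sqrt{\gamma\log d/n}$$
with probability at least $1-2d^{2-\gamma}$, where $K_0$ is universal. We work on this event. Taking $K$ large makes $sw$ and $w/(\epsilon\beta)$ as small as needed. Since $a\ge\mu$, the choice depends only on $\rho,\rho_*,\kappa,\mu$.

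Put $R=\widehat D^{-1}\widehat\Omega^{-1}\widehat D^{-1}$ and $V=\widehat D^{-1}\bar A\widehat D^{-1}-R$. Lemma C.3 gives the following facts.

- The matrix $R$ has unit diagonal.
- The matrix $V$ is supported on $S^c$, and $\|V\|_{\max}\le8\kappa^3w\le\lambda$.
- The entries of $R^{-1}$ vanish on $S^c$. On $E$, they have absolute value at least $(1-w)(2\beta-2\kappa w)\ge\beta$.
- We have $\|R^{-1}-\Omega\|=O(sw)$. Since $\|\Sigma\|\le\kappa$, it follows that $\|R-R_*\|=O(sw)$ and $R\succeq\rho I$.

Next, $J(R,b_0)$ is the average of $\log(a+b_0x)-\epsilon\log x$ over the eigenvalues $x$ of $R$. For any $R\succeq\rho I$, Weyl's inequality gives
$$|\ell(R)-\ell(R_*)|\le\frac{\|R-R_*\|}\rho,\qquad|J(R,b_0)-J(R_*,b_0)|\le\epsilon\Big(\frac1a+\frac1\rho\Big)\|R-R_*\|.\tag{19}$$
With (8), this yields $|\ell(R)-\ell_0|\le\mu$ and $|J(R,b_0)-h|\le\mu\epsilon\rho$.

For $|b-b_0|\le\mu\epsilon$, we have $\partial_bJ=\tau((aR^{-1}+bI)^{-1})\ge\rho$. Some $b$ in this interval therefore satisfies $J(R,b)=h$, and $(R,b)$ is admissible.

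Apply Lemma C.2 after the change of variables $X=\widehat DC\widehat D$. It gives $\widehat C=a\widehat\Omega+b\widehat D^{-2}$. In particular, $\widehat C_{S^c}=0$, and $|\widehat C_{ij}/\Omega_{ij}-a|\le\kappa w/\beta$ on $E$. ∎

*Proof of Corollary 3.5.* Here $\mu$ depends only on $\rho$, so $K$ does not depend on $\epsilon$. The off-diagonal bounds follow from Theorem 3.4 and $a=1-\epsilon$. For the diagonal, work on the correlation scale and use $\Omega_{ii}\ge1$, $b<\epsilon$, $\widehat D_{ii}^{-2}\le2$ and Lemma C.3. ∎

## Appendix D: Proof of Theorem 4.1

*Proof.* We treat the two directions separately.

**Step 1: impossibility.**

Let $\rho<1/2$ and $a_{\rm cvx}(\rho)<a<1$. Choose $r\in(1/2,1-\rho)$ with $((1-r)/r)^2<a$. By (4), $\Sigma_{k,r}\in\mathcal M_\rho$ for large $k$.

Apply Theorem 2.1(a) with $\eta=1/2$, fix a sufficiently large $d$, and let $n\to\infty$. A scale-adaptive procedure has $\xi\le1/N$ with probability tending to one, so it cannot retain $a$.

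For norm penalties, let $\rho\in(0,1)$ and $a_{\rm norm}(\rho)<a<1$. Choose $r<1-\rho$ with $a_{\rm norm}(1-r)<a$, and apply Theorem 2.1(b) in the same way.

A jointly consistent procedure retains every $a<1$. This proves the negative claims in part (b).

**Step 2: attainment.**

Fix $a$ below the relevant value in (3), and choose $b_0,\mu$ by Proposition 3.1. Use the corresponding version of (7) with $\beta=n^{-1/8}$. Set $\ell_0=\ell(\widehat R)$ and $h=J(\widehat R,b_0)$, where $\widehat R$ is the sample correlation matrix. If $\widehat R$ is singular, choose them arbitrarily.

Each fixed $\Sigma\in\mathcal M_\rho$ satisfies Assumption 3.3 for some $\rho_*,\kappa$ and all large $n$. By (19), condition (8) holds with probability tending to one. Theorem 3.4, with $\gamma$ arbitrarily large, shows that the procedure retains every number below $a$.

If $\rho>1/2$, use instead $\epsilon=\min\{1/2,n^{-1/8}\}$ and the parameters in the last part of Proposition 3.1. Then $n(\epsilon\beta)^2\to\infty$, and the same argument gives joint consistency.

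**Step 3: scale adaptivity.**

The function $\psi$ is sublinear and invariant under signed permutations. Admissible pairs have $\|P_{R,b}\|\le d/a$. Hence
$$\mu\epsilon\rho d\|X\|\le\psi(X)\le K_d\|X\|,$$
where $K_d$ does not depend on $n$ or on the tuning parameters.

For a signed permutation $\Pi$, put $X=\widehat DC\widehat D$ and $F=(\Pi^\top\widehat D\Pi)\widehat D^{-1}$, a diagonal matrix. Then
$$\phi(\Pi C\Pi^\top)=\psi(FXF)\le\psi(X)+K_d\|F-I\|\,(2+\|F-I\|)\,\|X\|.$$
When the variances are equal, $\|F-I\|=O_p(n^{-1/2})$ uniformly in $\Pi$. Thus $\xi(\phi)=O_p(n^{-1/2}/\epsilon)$, which tends to zero for each procedure in Step 2. ∎
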